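\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}

\title{A short proof of the random walk formulas for fractional linear systems and their time sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the two theorems behind the random walk method of Centeno, Acebr\'on and Monteiro for finite linear Caputo systems with constant coefficients and node-dependent exponents in $(0,1)$. The integral representation of the solution, stated for a matrix with nonzero diagonal entries, follows from one integration by parts. The unbiasedness of the time sensitivity estimator, stated for negative diagonal entries and Mittag-Leffler sojourn times, follows because the derivative of the solution satisfies the same integral equation with another source term. The proofs use neither Laplace transforms nor estimates of jump probabilities over short intervals. They cover every positive time and include the integrability of the estimators. They also give a time sensitivity estimator for nonzero diagonal entries of either sign and arbitrary positive sojourn densities.
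\end{abstract}

\noindent\textbf{Keywords:} linear F-ODE systems, random walks, renewal equations, sensitivities

\section{Introduction}\label{sec:intro}

Fitting a model of anomalous diffusion to data requires the derivatives of its solution with respect to the parameters, often at only a few nodes. For linear systems of fractional ordinary differential equations (F-ODE systems), time stepping is expensive because each step depends on the whole past. A random walk representation avoids storing that past and estimates one entry of the solution at a time.

Centeno, Acebr\'on and Monteiro \cite{CAM} developed such a method for systems whose fractional exponent varies from node to node. It rests on two theorems. Their Theorem 2 rewrites the system as an integral equation, from which the walk is read off. Their Theorem 3 concerns a negative diagonal and Mittag-Leffler sojourn times. It states that the time derivative of the solution is estimated without bias by adding one jump to the walk and multiplying the change in its value by a hazard rate. The first theorem is proved by Laplace transformation, and the second by conditional Monte Carlo arguments taken from \cite{FH}.

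The purpose of this paper is to prove both theorems, and the stochastic representation that links them, by a shorter route. An integration by parts gives an equation $\bu=\bg+\bK*\bu$. One lemma shows that the walk solves this equation for any continuous source $\bg$, even one with an integrable power singularity at zero. Since differentiating a convolution equation changes only its source, the same lemma gives the time sensitivity. No random quantity has to be differentiated in time.

Section \ref{sec:background} discusses earlier proofs and the origin of the ideas used here. Section \ref{sec:prelim} fixes the notation. Section \ref{sec:method} contains the argument, which consists of Theorem \ref{thm:integral}, Lemma \ref{lem:walk} and Theorem \ref{thm:time}. Section \ref{sec:test} works out an example, and Section \ref{sec:conclusion} concludes. The appendix proves two complements on which the argument does not depend.

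\section{Background}\label{sec:background}

\subsection{Random walk representations of the solution}

Estimating a Neumann series by a weighted random walk is the idea of von Neumann and Ulam \cite{FL}. For semi-Markov processes, the expansion in the number of jumps is part of Markov renewal theory \cite{Cinlar}. Guidotti, Acebr\'on and Monteiro \cite[Theorem 1]{GAM} use this expansion for F-ODE systems with a common exponent and a negative diagonal. Ricciuti and Toaldo \cite[Theorem 3.3]{RT} treat node-dependent exponents when the matrix is a Markov generator. Lemma \ref{lem:walk} below is the same expansion, with the source left free and allowed to be unbounded.

In \cite{CAM,GAM,RT}, the integral equation is matched with the F-ODE system in Laplace space. Transforming a given solution requires a bound on its growth, and the return to the time variable uses the Mittag-Leffler transform pairs and the uniqueness theorem for the transform. The resulting identity is the known fractional variation of constants formula, applied to each row \cite{GM,Bourdin}. We obtain it by the classical device for ordinary differential equations, which is to integrate by parts against the solution of the homogeneous equation.

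\subsection{Random walk representations of the time derivative}

The proof in \cite[Appendix A.1]{CAM} conditions on the path up to time $T$, and then on the number of jumps in $(T,T+\Delta T]$. It refers to \cite{FH} for discarding multiple jumps and for passing the limit $\Delta T\to0$ through the expectations. Another route to formulas of this type is Dynkin's formula for the process enlarged by the time since its last jump. This can be proved with martingales \cite{Davis}, and a direct proof for a queueing model with bounded rates is given in \cite{VZ}. In the present problem the hazard rate is unbounded, and the weight of a path may be unbounded too. That route would therefore still need an integrability estimate, and a continuity argument to reach every $T$.

We instead differentiate the deterministic equation. This too is a familiar step in renewal theory; see, for example, \cite[Proposition 2.1]{Sanguesa} for smooth data. The related fact that mean jump intensities satisfy a renewal equation can be found in \cite[Proposition 1]{GEK}. The ingredients are thus classical. What is contributed here is their arrangement, in which the estimate needed to justify the walk for the solution also settles its derivative.

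\section{Mathematical preliminaries}\label{sec:prelim}

Write $(f*g)(t)=\int_0^t f(s)g(t-s)\,ds$ for locally integrable functions on $[0,\infty)$, and put $\phi_\beta(t)=t^{\beta-1}/\Gamma(\beta)$ for $\beta>0$. Convolution is associative, $\phi_1=1$, and the beta integral gives $\phi_\beta*\phi_\gamma=\phi_{\beta+\gamma}$.

Let $\bA=(a_{ik})\in\mathbb{R}^{n\times n}$, $\bm\alpha\in(0,1)^n$ and $\bu_0\in\mathbb{R}^n$. As in \cite{CAM}, we assume throughout that $a_{ii}\ne0$ for all $i$. The system is
\begin{equation}\label{eq:system}
{}^C_0D_t^{\alpha_i}u_i:=\phi_{1-\alpha_i}*u_i'=(\bA\bu)_i\quad(1\le i\le n),\qquad \bu(0)=\bu_0 .
\end{equation}
A solution is a locally absolutely continuous function on $[0,\infty)$ that has this initial value and satisfies the equations almost everywhere. There is exactly one (Appendix \ref{app:existence}).

The Mittag-Leffler functions $E_{\alpha,\beta}(z)=\sum_{m\ge0}z^m/\Gamma(m\alpha+\beta)$ and $E_\alpha=E_{\alpha,1}$ are entire. Set
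\[
e_i(t)=E_{\alpha_i}(a_{ii}t^{\alpha_i})=\sum_{m\ge0}a_{ii}^m\phi_{m\alpha_i+1}(t),\qquad
h_i(t)=t^{\alpha_i-1}E_{\alpha_i,\alpha_i}(a_{ii}t^{\alpha_i})=\sum_{m\ge0}a_{ii}^m\phi_{(m+1)\alpha_i}(t).
\]
The series converge absolutely in $L^1(0,L)$ for every $L$, and termwise convolution gives
\begin{equation}\label{eq:eh}
h_i*\phi_{1-\alpha_i}=e_i=1+a_{ii}\,(1*h_i).
\end{equation}
In particular $e_i$ is locally absolutely continuous, $e_i(0)=1$ and $e_i'=a_{ii}h_i$.

With $r_i=\sum_{k\ne i}|a_{ik}|$, the jump probabilities and jump weights of \cite{CAM} are
\[
q_{ik}=\frac{|a_{ik}|}{r_i}\quad(k\ne i),\qquad q_{ii}=0,\qquad
\chi(i,k)=-\frac{\operatorname{sgn}(a_{ik})\,r_i}{a_{ii}} .
\]
If $r_i=0$ we put $q_{ik}=\delta_{ik}$ instead, and $\chi(i,\cdot)$ vanishes. In all cases
\begin{equation}\label{eq:qchi}
-a_{ii}\,q_{ik}\,\chi(i,k)=(1-\delta_{ik})\,a_{ik}.
\end{equation}

The sojourn time at node $i$ is a random variable $\xi_i>0$ with density $p_i$ and survival function $\bar F_i(t)=\mathbb{P}(\xi_i>t)$. Since the formulas divide by these functions, $p_i$ is assumed positive almost everywhere on $(0,\infty)$. It is otherwise arbitrary. Taking all the laws equal gives the auxiliary variable $\xi_*$ of \cite{CAM}. By the \emph{Mittag-Leffler case} we mean that, for all $i$,
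\begin{equation}\label{eq:ML}
a_{ii}<0,\qquad \bar F_i=e_i,\qquad p_i=-a_{ii}h_i .
\end{equation}
These are indeed probability laws with positive densities, by Pollard's theorem \cite{Pollard}: for $0<\alpha<1$ there is a probability density $\mu$ on $(0,\infty)$ with $E_\alpha(-x)=\int_0^\infty e^{-xy}\mu(y)\,dy$ for all $x\ge0$. We use that theorem for nothing else.

\section{Justification of the stochastic method}\label{sec:method}

\subsection{Representation of the solution}

We begin with Theorem 2 of \cite{CAM}.

\begin{theorem}\label{thm:integral}
Let $\bu$ solve \eqref{eq:system}, with $a_{ii}\neq0$ and $p_i>0$ almost everywhere. For every $T>0$,
\begin{equation}\label{eq:integral}
u_i(T)=\bar F_i(T)\,\frac{e_i(T)}{\bar F_i(T)}\,u_i(0)
+\sum_{k\ne i}q_{ik}\int_0^T p_i(\tau)\,\frac{-a_{ii}h_i(\tau)}{p_i(\tau)}\,\chi(i,k)\,u_k(T-\tau)\,d\tau .
\end{equation}
Equivalently, with the matrix kernel $K_{ik}(t)=(1-\delta_{ik})\,a_{ik}h_i(t)$,
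\begin{equation}\label{eq:renewal}
u_i=e_i\,u_i(0)+(\bK*\bu)_i .
\end{equation}
\end{theorem}

\begin{proof}
Convolve \eqref{eq:system} with $h_i$, use \eqref{eq:eh}, and integrate by parts:
\begin{equation}\label{eq:parts}
h_i*(\bA\bu)_i=h_i*\phi_{1-\alpha_i}*u_i'=e_i*u_i'=u_i-e_i\,u_i(0)+a_{ii}\,h_i*u_i .
\end{equation}
The two ends are continuous, so they agree everywhere. Subtracting $a_{ii}h_i*u_i$ gives \eqref{eq:renewal}, which is \eqref{eq:integral} by \eqref{eq:qchi}.
\end{proof}

We now define the walk. Under $\E_i$, let $S_1=i,S_2,\dots$ be a Markov chain with transition matrix $(q_{jk})$. Its $l$-th sojourn time is $\Delta\tau_l=\xi^{(l)}_{S_l}$, where the $\xi_j^{(l)}$ are copies of the $\xi_j$, independent of each other and of the chain. Fix $T>0$. The number of jumps, the current node and the time since the last jump are
\[
\nu_T=\max\Big\{m\ge0:\sum_{l=1}^m\Delta\tau_l\le T\Big\},\qquad
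X=S_{1+\nu_T},\qquad \eta=T-\sum_{l=1}^{\nu_T}\Delta\tau_l .
\]
Almost surely $\nu_T<\infty$, because the $\Delta\tau_l$ dominate the positive i.i.d.\ variables $\min_j\xi_j^{(l)}$. Also $\eta>0$ almost surely, because the jump times have densities. The weight of the path is
\[
W=\prod_{l=1}^{\nu_T}\frac{-a_{S_lS_l}\,h_{S_l}(\Delta\tau_l)}{p_{S_l}(\Delta\tau_l)}\,\chi(S_l,S_{l+1}).
\]

\begin{lemma}\label{lem:walk}
Let $\bg\colon(0,\infty)\to\mathbb{R}^n$ be continuous, with $\bg(t)=O(t^{\gamma-1})$ as $t\to0$ for some $\gamma>0$. Then $\bw=\bg+\bK*\bw$ has a unique solution in $L^1_{\rm loc}[0,\infty)$. This solution has a version that is continuous on $(0,\infty)$, and for that version
\begin{equation}\label{eq:walk}
w_i(T)=\E_i\left(W\,\frac{g_X(\eta)}{\bar F_X(\eta)}\right)\qquad\text{for every }T>0,
\end{equation}
the random variable being integrable.
\end{lemma}

\begin{proof}
Fix $L>0$ and decrease $\gamma$ so that $\gamma\le\min_j\alpha_j$. For some $C$, all entries of $\bK$ and $\bg$ are bounded in modulus by $C\phi_\gamma$ on $(0,L]$. Taking absolute values entrywise, we get
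\begin{equation}\label{eq:bound}
\big(|\bK|^{*m}*|\bg|\big)_i\le(nC)^{m+1}\phi_{(m+1)\gamma}\qquad\text{on }(0,L].
\end{equation}
The right sides are the terms of the series $nC\,t^{\gamma-1}E_{\gamma,\gamma}(nCt^\gamma)$. Hence $\bw=\sum_{m\ge0}\bK^{*m}*\bg$ converges in $L^1(0,L)$ to a solution of the equation, and the convergence is uniform on compact subsets of $(0,L]$. Each term is continuous, by induction and dominated convergence in $(\bK*\mathbf f)(t)=t\int_0^1\bK(tx)\mathbf f(t-tx)\,dx$. So $\bw$ is continuous. The difference $\mathbf d$ of two solutions satisfies $\mathbf d=\bK^{*m}*\mathbf d$ for all $m\geq1$. It vanishes, since the entries of $\bK^{*m}$ have $L^1(0,L)$ norm at most $(nC)^m\phi_{m\gamma+1}(L)\to0$.

Let $Z$ be the random variable in \eqref{eq:walk}. A path with exactly $m$ jumps, nodes $i=j_1,\dots,j_{m+1}$ and completed sojourns $s_1,\dots,s_m>0$ has density
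\[
\bar F_{j_{m+1}}(\eta)\prod_{l=1}^m q_{j_lj_{l+1}}\,p_{j_l}(s_l),\qquad \eta=T-s_1-\dots-s_m>0 .
\]
By \eqref{eq:qchi}, the product of this density with $Z$ is
\begin{equation}\label{eq:path}
K_{j_1j_2}(s_1)\cdots K_{j_mj_{m+1}}(s_m)\,g_{j_{m+1}}(\eta).
\end{equation}
Summing over the nodes and integrating over the sojourns gives $\E_i(Z;\,\nu_T=m)=(\bK^{*m}*\bg)_i(T)$, and the same identity with $|Z|$, $|\bK|$ and $|\bg|$. Thus $Z$ is integrable by \eqref{eq:bound}, and summing over $m$ gives \eqref{eq:walk}.
\end{proof}

In the Mittag-Leffler case the fractions in $W$ equal one. With the notation
\[
J_m=u_{S_m}(0)\prod_{l=1}^{m-1}\chi(S_l,S_{l+1})
\]
we then have $J_{1+\nu_T}=Wu_X(0)$. Applying the lemma to \eqref{eq:renewal}, with $g_j=e_j\,u_j(0)$, gives the stochastic representations of \cite[Section 4.1]{CAM}.

\begin{corollary}\label{cor:solution}
Let $\bu$ solve \eqref{eq:system}, with $a_{jj}\ne0$ and $p_j>0$ almost everywhere for all $j$. For every $T>0$,
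\[
u_i(T)=\E_i\left(W\,\frac{e_X(\eta)}{\bar F_X(\eta)}\,u_X(0)\right).
\]
In the Mittag-Leffler case \eqref{eq:ML} this reads $u_i(T)=\E_i(J_{1+\nu_T})$.
\end{corollary}

\subsection{Representation of the derivatives}

The solution is linear in $\bu_0$, so $\partial u_i(T)/\partial u_j(0)$ is obtained by replacing $u_X(0)$ with $\delta_{Xj}$ in Corollary \ref{cor:solution}.

\subsubsection{Matrix entries and fractional exponents}

For completeness we record the likelihood ratio, or Malliavin weight, formula of \cite[Section 4.2.1]{CAM}. It is proved in Appendix \ref{app:weights} and is not needed for the time sensitivity.

\begin{proposition}\label{prop:weights}
In the Mittag-Leffler case \eqref{eq:ML}, let $\theta$ be one of the exponents or a nonzero entry of $\bA$. For every $T>0$,
\[
\partial_\theta u_i(T)=\E_i\left(J_{1+\nu_T}\Big(\partial_\theta\log e_X(\eta)+\sum_{l=1}^{\nu_T}\partial_\theta\log\big|K_{S_lS_{l+1}}(\Delta\tau_l)\big|\Big)\right).
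\]
The derivatives on the right are taken with the path fixed, and the random variable is read as zero when $W=0$.
\end{proposition}

\subsubsection{Final time}

Formula \eqref{eq:hazard} below is Theorem 3 of \cite{CAM}.

\begin{theorem}\label{thm:time}
Let $\bu$ solve \eqref{eq:system}, with $a_{jj}\ne0$ and $p_j>0$ almost everywhere for all $j$. Then $\bu$ is continuously differentiable on $(0,\infty)$, and for every $T>0$
\begin{equation}\label{eq:general}
u_i'(T)=\E_i\left(W\,\frac{h_X(\eta)}{\bar F_X(\eta)}\,(\bA\bu_0)_X\right).
\end{equation}
In the Mittag-Leffler case \eqref{eq:ML},
\begin{equation}\label{eq:hazard}
u_i'(T)=\E_i\left(\frac{p_X(\eta)}{\bar F_X(\eta)}\,\big(J_{2+\nu_T}-J_{1+\nu_T}\big)\right).
\end{equation}
Both random variables are integrable.
\end{theorem}

\begin{proof}
Since $\bu=\bu_0+1*\bu'$, we have $\bK*\bu=1*(\bK\bu_0+\bK*\bu')$. Differentiating \eqref{eq:renewal} and using $e_i'=a_{ii}h_i$ therefore gives, almost everywhere,
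\begin{equation}\label{eq:derivative}
u_i'=h_i\,(\bA\bu_0)_i+(\bK*\bu')_i .
\end{equation}
By Lemma \ref{lem:walk} with $g_j=h_j\,(\bA\bu_0)_j$, the right side of \eqref{eq:general} is continuous in $T>0$ and equals $u_i'$ almost everywhere. As $u_i-u_i(0)$ is its integral, \eqref{eq:general} holds for every $T>0$.

Now assume \eqref{eq:ML} and let $Y=S_{2+\nu_T}$, so that
\[
J_{2+\nu_T}-J_{1+\nu_T}=W\,\big[\chi(X,Y)\,u_Y(0)-u_X(0)\big].
\]
The bracket is bounded, so the variable in \eqref{eq:hazard} is integrable by the lemma with $g_j=p_j$. The event $\{\nu_T=m\}$ depends only on $(S_l,\Delta\tau_l)_{l\le m+1}$. Hence, given the path up to time $T$, the node $Y$ has law $(q_{Xk})_k$. By \eqref{eq:qchi}, the conditional mean of the bracket is $-(\bA\bu_0)_X/a_{XX}$. Since $p_X=-a_{XX}h_X$, the expectations in \eqref{eq:hazard} and \eqref{eq:general} coincide.
\end{proof}

\begin{remark}
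In the Mittag-Leffler case, the estimator \eqref{eq:general} is the conditional expectation of the estimator \eqref{eq:hazard}. The extra jump serves only to sample one entry of $\bA\bu_0$.
\end{remark}

\section{Test case: two nodes}\label{sec:test}

The following example shows two difficulties that the proof avoids. Take
\[
\bA=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad \bu_0=\begin{pmatrix}1\\-1\end{pmatrix},\qquad \alpha_1=\alpha_2=\alpha,
\]
with the common Mittag-Leffler density $p$ and survival function $\bar F$. Every jump has weight one, $|J_{2+\nu_T}-J_{1+\nu_T}|=2$, and $p(s)\sim\phi_\alpha(s)$ as $s\to0$.

First, given the path up to time $T$, the probability of exactly two jumps in $(T,T+\delta]$ is
\[
\frac1{\bar F(\eta)}\int_0^\delta p(\eta+s)\,(p*\bar F)(\delta-s)\,ds
\sim\frac{p(\eta)}{\bar F(\eta)}\,\frac{\delta^{1+\alpha}}{\Gamma(2+\alpha)}\qquad(\delta\to0).
\]
The bound $O(\delta^k)$ for $k$ jumps, used in \cite[Appendix A.1]{CAM}, therefore fails for $k=2$, although the probability is still $o(\delta)$.

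Second, the event $\{\nu_T=1\}$ contributes
\[
4\int_0^T p(T-s)\,\frac{p(s)^2}{\bar F(s)}\,ds
\]
to the second moment of the estimator \eqref{eq:hazard}. This is infinite when $\alpha\le1/2$. So ``integrable'' in Theorem \ref{thm:time} cannot in general be replaced by ``square integrable''.

\section{Conclusion}\label{sec:conclusion}

The two theorems of \cite{CAM} reduce to the identities \eqref{eq:parts} and \eqref{eq:derivative}, together with one Neumann series controlled by \eqref{eq:bound}. The solution and its time derivative are computed by the same walk, with the sources $e_j\,u_j(0)$ and $h_j\,(\bA\bu_0)_j$. Because the sampling densities cancel in \eqref{eq:path}, general positive sojourn densities and nonzero diagonal entries of either sign need no separate treatment. The results concern unbiasedness. No variance bound is claimed, and Section \ref{sec:test} shows that one for the time estimator needs further hypotheses.

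\appendix
\section{Complementary proofs}

\subsection{Existence and uniqueness of the solution}\label{app:existence}

Uniqueness follows from Theorem \ref{thm:integral} and Lemma \ref{lem:walk}. For existence, let $\bv$ be the solution given by the lemma for $g_j=h_j\,(\bA\bu_0)_j$, and put $\bu=\bu_0+1*\bv$. Then \eqref{eq:derivative} holds, and integrating it gives \eqref{eq:renewal}. The last two equalities of \eqref{eq:parts} hold for any locally absolutely continuous function. Together with \eqref{eq:renewal}, they show that $\rho_i=\phi_{1-\alpha_i}*u_i'-(\bA\bu)_i$ satisfies $h_i*\rho_i=0$. By \eqref{eq:eh}, $(\phi_{1-\alpha_i}-a_{ii}\phi_1)*h_i=1$. Hence $1*\rho_i=0$, and $\rho_i=0$ almost everywhere. \qed

\subsection{Proof of Proposition \ref{prop:weights}}\label{app:weights}

For all parameter values near the given ones, $u_i(T)$ is the sum, over $m$ and the nodes, of the integrals of \eqref{eq:path} with $g_j=e_j\,u_j(0)$. Fix $0<\gamma<\min_j\alpha_j$. The function $E_{\alpha,\beta}(z)$ is jointly smooth in $\alpha,\beta>0$ and $z$, and differentiating a power of $t$ in its exponent produces only a factor $\log t$. So the entries of $\bK$, $\bg$, $\partial_\theta\bK$ and $\partial_\theta\bg$ are bounded in modulus by $C\phi_\gamma$ on $(0,T]$, uniformly for $\theta$ near its given value.

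The $\theta$-derivative of \eqref{eq:path} is then bounded in modulus by $(m+1)C^{m+1}\phi_\gamma(s_1)\cdots\phi_\gamma(s_m)\phi_\gamma(\eta)$. Integrated and summed, these bounds total at most
\[
\sum_{m\ge0}(m+1)(nC)^{m+1}\phi_{(m+1)\gamma}(T)<\infty .
\]
We may therefore differentiate under the sums and integrals. Since $\theta$ is not a zero entry of $\bA$, a path that uses a vanishing entry of $\bK$ contributes zero for all nearby $\theta$. On every other path the factors $K_{j_lj_{l+1}}(s_l)$ and $e_{j_{m+1}}(\eta)$ are nonzero, and the derivative of \eqref{eq:path} is \eqref{eq:path} times the sum of their logarithmic derivatives. Finally, \eqref{eq:path} is the density of the path times $J_{1+\nu_T}$, which gives the formula. \qed

\begin{thebibliography}{99}

\bibitem{CAM} A. Centeno, J. A. Acebr\'on, J. Monteiro, Sensitivity analysis of fractional linear systems based on random walks with negligible memory usage, arXiv:2408.04351 (2024).

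\bibitem{FH} M. C. Fu, J.-Q. Hu, \emph{Conditional Monte Carlo: Gradient Estimation and Optimization Applications}, Kluwer (1997).

\bibitem{FL} G. E. Forsythe, R. A. Leibler, Matrix inversion by a Monte Carlo method, \emph{Math. Tables Other Aids Comput.} 4 (1950), 127--129.

\bibitem{Cinlar} E. \c{C}inlar, Markov renewal theory, \emph{Adv. Appl. Probab.} 1 (1969), 123--187.

\bibitem{GAM} N. L. Guidotti, J. A. Acebr\'on, J. Monteiro, A stochastic method for solving time-fractional differential equations, \emph{Comput. Math. Appl.} (2024); arXiv:2303.15458.

\bibitem{RT} C. Ricciuti, B. Toaldo, Semi-Markov models and motion in heterogeneous media, arXiv:1705.02846 (2017).

\bibitem{GM} R. Gorenflo, F. Mainardi, Fractional calculus: integral and differential equations of fractional order, in \emph{Fractals and Fractional Calculus in Continuum Mechanics}, Springer (1997), 223--276.

\bibitem{Bourdin} L. Bourdin, Cauchy--Lipschitz theory for fractional multi-order dynamics: state-transition matrices, Duhamel formulas and duality theorems, arXiv:1707.02314 (2017).

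\bibitem{Davis} M. H. A. Davis, Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models, \emph{J. Roy. Statist. Soc. Ser. B} 46 (1984), 353--388.

\bibitem{VZ} A. Yu. Veretennikov, G. A. Zverkina, Simple proof of Dynkin's formula for single-server systems and polynomial convergence rates, arXiv:1306.2359 (2013).

\bibitem{Sanguesa} C. Sang\"uesa, On approximation of functions satisfying defective renewal equations, arXiv:1012.3844 (2010).

\bibitem{GEK} M. Gehri, N. Engelmann, H. Koeppl, Mutual information of a class of Poisson-type channels using Markov renewal theory, arXiv:2403.15221 (2024).

\bibitem{Pollard} H. Pollard, The completely monotonic character of the Mittag-Leffler function $E_a(-x)$, \emph{Bull. Amer. Math. Soc.} 54 (1948), 1115--1116.

\end{thebibliography}
\end{document}
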